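# Sharp Convergence Rates of Set Membership Estimation for Linear Systems with Disturbances in an Arbitrary Convex Body

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Set membership estimation (SME) returns all parameters of a linear system that are consistent with the data and with a known convex bound on the disturbances. Xu and Li bounded the diameter of this set through the probability of a single thin slice of the bound. For uniform noise on a Euclidean ball in dimension $n_x$, their approach gives the rate $T^{-2/(n_x+1)}$. We prove a finite-sample bound that uses all slices together. It gives the rate $1/T$, with no logarithm, on every convex body whenever the noise density is bounded below. Under two-sided excitation, it determines the rate in $T$ for every disturbance law. For uniform noise on any convex body, it matches a new minimax lower bound up to an absolute constant, including the dependence on the dimensions, in a norm adapted to the body and the system.**

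## I. Introduction

Many adaptive controllers learn the matrices of

$$x_{t+1}=A^*x_t+B^*u_t+w_t \tag{1}$$

from one trajectory of length $T$. A robust design needs a set that contains $(A^*,B^*)$, and it performs better when that set is small. Two constructions are common.

1) Confidence regions around the least squares estimate, which shrink like $T^{-1/2}$ [4].
2) SME, which keeps every parameter whose residuals all lie in a known set $\mathbb W$ containing the disturbances [5], [6].

Let $n_x$ be the state dimension and $n_z$ the combined state and input dimension. For a cube $\mathbb W$, Li et al. [3] showed that the membership set $\Theta_T$ has diameter $\tilde O(n_x^{3/2}n_z^2/T)$. Xu and Li [1] treated general convex $\mathbb W$. Their main theorem states that, for each block length $m<T$,

$$\mathbb P(\operatorname{diam}\Theta_T>\delta)\le \tfrac Tm\tilde O(n_z^{5/2})a_2^{n_z}e^{-a_3m}+\tilde O((n_xn_z)^{5/2})a_4^{n_xn_z}\big[1-q_w(\tfrac{a_1\xi\delta}{4})\big]^{\lceil (T-1)/m\rceil}. \tag{2}$$

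Here $q_w(\epsilon)$ bounds from below the probability of one slice of $\mathbb W$ of thickness $\epsilon$, $\xi$ is a geometric constant, and the $a_i$ do not depend on $T$.

A single slice can be very unlikely. Under uniform noise on the $\ell_1$ ball, it carries only a $2^{-n_x}$ share of a thin boundary layer. On the $\ell_2$ ball, (2) yields the rate $T^{-1/n_x}$ in [1] and $T^{-2/(n_x+1)}$ in the revised version [2]. Improving this rate and finding the fundamental limit of SME are both posed as open problems in [1].

Later work extends the analysis to nonlinear and bilinear dynamics [7], [8]. Zeng, Yu and Ozay [9] prove an $\Omega(1/T)$ minimax bound for box noise, and leave open the dimension dependence and other noise sets. Yi and Neykov [10] study scalar regression with uniform noise. In the location model, Marynych and Molchanov [11] show that the membership set, rescaled by $T$, converges in law to a Poisson polytope (see also [12]). This suggests the order $1/T$, but it is a limit theorem in fixed dimension without regressors.

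**Contributions.**

- Theorem 1 replaces single slices by unions of slices. Under the excitation assumption of [1], it gives the rate $1/T$ on every convex body for densities bounded below.
- Theorem 2 gives upper and lower bounds on the diameter for every disturbance law, in terms of one function of that law.
- Theorem 3 is a minimax lower bound for uniform noise on any convex body, under any controller. Together with Theorem 1, it identifies the optimal rate $n_x^{3/2}n_z/(\lambda T)$, where $\lambda$ is a surface-to-volume ratio.

The proofs use several established ideas. Lemma 3 adapts the PAC-Bayesian margin argument of [13] to martingales, in the spirit of [14]. The potential in Lemma 4 is modeled on Maronna's scatter estimator [15] and Forster's radial isotropic position [16]. Theorem 3 uses Fano's method and Hargé's inequality [17].

**Notations.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $a_+=\max(a,0)$. The unit sphere and ball of $\mathbb R^{n_x}$ are $\mathbb S$ and $\mathbb B$. A convex body is a compact convex set with nonempty interior. A probability measure $\nu$ on $\mathbb S$ is *isotropic* if $\int vv^\top d\nu=I/n_x$. The letters $c,C$ denote positive absolute constants, $\eta\in(0,1)$ is a failure probability, and $d=n_xn_z$.

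## II. Problem Formulation and Preliminaries

### A. Problem Formulation

Put $\theta^*=(A^*\ B^*)$ and $z_t=(x_t^\top\ u_t^\top)^\top$, so that $x_{t+1}=\theta^*z_t+w_t$. Let $\mathcal F_t=\sigma\{w_0,\dots,w_{t-1},z_0,\dots,z_t\}$. Diameters are measured in the Frobenius norm unless stated otherwise.

### B. Preliminaries on Set Membership Estimation

The membership set and the error set are

$$\Theta_T=\{\theta: x_{t+1}-\theta z_t\in\mathbb W,\ 0\le t<T\},\qquad \Gamma_T=\Theta_T-\theta^*.$$

The set $\Gamma_T$ is convex and contains $0$. Hence, if $\operatorname{diam}\Theta_T>\delta$, it contains a matrix of norm exactly $\delta/2$.

Define the *slack* of $w$ in direction $v$ by $s(w,v)=v^\top w-\min_{w'\in\mathbb W}v^\top w'$. Then

$$w-y\in\mathbb W\iff v^\top y\le s(w,v)\ \text{ for all }v\in\mathbb S. \tag{3}$$

Our theorems use only the regression form of the dynamics. For fixed invertible $P,L$, they therefore apply to

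$$Px_{t+1}=(P\theta^*L^{-1})(Lz_t)+Pw_t, \tag{4}$$

whose noise set is $P\mathbb W$ and whose membership set is $P\Theta_TL^{-1}$.

### C. Assumptions and Discussion of $\mathbb W$

*1) Standard assumptions.* Assumption 1 is in force throughout.

**Assumption 1 (i.i.d. noise).** $\mathbb W$ is a convex body. Each $w_t$ is independent of $\mathcal F_t$ and has the law of a random vector $w\in\mathbb W$.

Excitation can come from either of the next two conditions. The first is the one used in [1].

**Assumption 2 (boundedness and small ball).** Almost surely, $|z_t|\le b_z$ and $\mathbb P(|\ell^\top z_{t+1}|\ge\sigma_z\mid\mathcal F_t)\ge p_z$ for all $t\ge0$ and unit $\ell$, where $\sigma_z,p_z>0$.

**Assumption 2′ (stable feedback).** The state $x_0$ is fixed, $u_t=Kx_t+e_t$, and $A^*+B^*K$ has spectral radius below one. The $e_t$ are i.i.d., independent of the disturbances, and have finite fourth moments. Both $w$ and $e_t$ are centered with nonsingular covariance. We write $\Sigma$ for the stationary covariance of $z_t$.

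*2) The boundary of $\mathbb W$.* The tightness condition behind (2) concerns a closed set $V\subseteq\mathbb S$ of normals:

$$\mathbb P(s(w,v)<\epsilon)\ge q_w(\epsilon)\ \ (v\in V),\qquad \xi=\min_{y\in\mathbb S}\max_{v\in V}v^\top y>0. \tag{5}$$

We use the following condition instead.

**Assumption 3 (unions of slices).** There are a probability measure $\nu$ on $\mathbb S$ and a function $Q:(0,\infty)\to[0,1]$ such that, for all $\epsilon>0$ and all nonempty closed $\mathcal V\subseteq\mathbb S$,

$$\mathbb P\Big(\min_{v\in\mathcal V}s(w,v)\le\epsilon\Big)\ge Q(\epsilon)\,\nu(\mathcal V).$$

We set $\zeta=\min_{y\in\mathbb S}\int(v^\top y)_+^2\,d\nu(v)$. If $\nu$ is isotropic and symmetric, then $\zeta=1/(2n_x)$.

Condition (5) implies Assumption 3 with $Q=q_w$ for every $\nu$ on $V$. However, $Q$ can be much larger than $q_w$.

**Proposition 1.** *Let $w$ have a density $f$ that is positive, continuous and log-concave on $\mathbb W$. Let $\lambda=\int_{\partial\mathbb W}f$, and let $\nu$ be the law of the inner unit normal at a boundary point drawn with density $f/\lambda$. Then $\zeta>0$, and Assumption 3 holds with $Q(\epsilon)=1-e^{-\lambda\epsilon}$.*

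This covers uniform and truncated Gaussian noise on any convex body. For uniform noise, $\lambda=\operatorname{area}(\partial\mathbb W)/\operatorname{vol}\mathbb W$.

## III. Theoretical Results & Analysis

We first define the excitation that the theorems require.

**Definition 1.** For $b>0$, let $\bar z_t=z_t\mathbf 1\{|z_t|\le b\}$, and define

$$\mathcal E(\beta,b)=\Big\{\frac1T\sum_{t<T}\int(v^\top\gamma\bar z_t)_+^2\,d\nu(v)\ge\beta^2\|\gamma\|_F^2\ \ \forall\gamma\in\mathbb R^{n_x\times n_z}\Big\},$$

$$\mathcal E_\pm(\sigma,b)=\Big\{\frac1T\sum_{t<T}(\ell^\top\bar z_t)_+^2\ge\sigma^2|\ell|^2\ \ \forall\ell\in\mathbb R^{n_z}\Big\}.$$

We call the second event *two-sided excitation*. If $\nu$ is isotropic, taking $\ell=\gamma^\top v$ and integrating gives

$$\mathcal E_\pm(\sigma,b)\subseteq\mathcal E(\sigma/\sqrt{n_x},b). \tag{6}$$

**Lemma 1.** *(a) Suppose Assumption 2 holds, $\zeta>0$ and $T\ge2$. Let $b=b_z$, $\beta^2=\zeta p_z\sigma_z^2/4$ and $D=b^2/\beta^2$. Then $\mathbb P(\mathcal E(\beta,b)^{\complement})\le De^{-T/(4D)}$.*

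*(b) Suppose Assumption 2′ holds. Let $\kappa=\max_{|\ell|=1}\mathbb E(\ell^\top\Sigma^{-1/2}z)^4$ under the stationary law. Almost surely, the regressors $\Sigma^{-1/2}z_t$ satisfy $\mathcal E_\pm(1/(5\sqrt\kappa),\,5\sqrt{\kappa n_z})$ for all large $T$.*

Theorem 1 is proved in Section IV. All other proofs are in the Appendix.

### A. The Main Theorem

**Theorem 1.** *Suppose Assumption 3 holds. Let $\delta>0$, $0<\beta\le b$, $D=b^2/\beta^2$ and $J=\lceil\log_2(b/\beta)\rceil$. Suppose $q_j=Q(2^j\beta\delta/8)>0$ for $0\le j\le J$, and put*

$$S_1=\sum_{j=0}^J\frac{j+1}{q_j},\qquad S_2=\sum_{j=0}^J\frac{4^j}{q_j}.$$

*Then, for every $T\ge1$,*

$$\mathbb P(\operatorname{diam}\Theta_T>\delta)\le\underbrace{\mathbb P(\mathcal E(\beta,b)^{\complement})}_{\text{Term 1}}+\underbrace{\exp\Big(-\frac{T-480DS_1}{8S_2}\Big)}_{\text{Term 2}}. \tag{7}$$

The number $D$ acts as an effective dimension. For a sufficiently large absolute constant $C$, write

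$$T_0(D,\eta)=CD\big(\log^2(2D)+\log(1/\eta)\big).$$

**Corollary 1.** *In the setting of Proposition 1, let $T\ge T_0(D,\eta)$. With probability at least $1-\eta-\text{Term 1}$,*

$$\operatorname{diam}\Theta_T\le C\,\frac{D+\sqrt D\log(1/\eta)}{\lambda\beta T}.$$

*Under Assumption 2, with $\beta,b$ as in Lemma 1(a), Term 1 is at most $\eta$. If $w$ only has a density at least $c_0/\operatorname{vol}\mathbb W$ on $\mathbb W$, the same holds with the uniform law's $\lambda,\nu$, and with $c_0T$ replacing $T$ in the hypothesis and on the right side.*

In the two examples, the noise is uniform and $\eta$ is fixed. Assumption 2 holds with $p_z\ge c$ and $b_z\le C\sigma_z\sqrt{n_z}$. Both bodies have isotropic symmetric $\nu$, so $D\le Cd$.

**Example 1 (unit $\ell_2$ ball).** Here $\lambda=n_x$, and the diameter is at most $C\sqrt{n_x}\,n_z/(\sigma_zT)$. The exponent $2/(n_x+1)$ of [2] becomes $1$.

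**Example 2 (unit $\ell_1$ ball).** Here $\lambda=n_x^{3/2}$, and the diameter is at most $Cn_z/(\sigma_zT)$. In contrast, $q_w(\epsilon)\sim2^{-n_x}\lambda\epsilon$ at best as $\epsilon\to0$, so the rate from (2) has a factor exponential in $n_x$.

### B. The Rate for an Arbitrary Disturbance Law

Define the *exit probability*

$$\psi(r)=\min_{|y|=r}\mathbb P(w+y\notin\mathbb W\ \text{ or }\ w-y\notin\mathbb W).$$

The minimum exists by lower semicontinuity. Under (5), we have $\psi(r)\ge q_w(\xi r)$. The next result needs no density and no tightness assumption.

**Theorem 2.** *Let $r>0$, $0<\sigma\le b$ and $D=n_xb^2/\sigma^2$.*

*(a) If $T\psi(r)\ge T_0(D,\eta)$, then*

$$\mathbb P\big(\operatorname{diam}\Theta_T>12\sqrt{n_x}\,r/\sigma\big)\le\eta+\mathbb P(\mathcal E_\pm(\sigma,b)^{\complement}).$$

*If $\mathbb W$ and the law of $w$ are symmetric about the origin, Assumption 2 suffices: with $b=b_z$ and $\sigma^2=p_z\sigma_z^2/8$, the right side can be replaced by $2\eta$.*

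*(b) If $|z_t|\le b$ for all $t$, then $\mathbb P(\operatorname{diam}\Theta_T\ge2r/b)\ge(1-\psi(r))^T$.*

So the number of samples needed to reach a diameter of order $r$ has order $1/\psi(r)$. For example, suppose Assumption 2′ holds with bounded $e_t$, and $\psi(r)\asymp r^\alpha$ near zero with $\alpha>0$. Then the diameter has exact order $T^{-1/\alpha}$ in probability.

### C. Optimality in the Dimensions

**Theorem 3.** *Let $w$ be uniform on $\mathbb W$. Let each $z_t$ be a fixed measurable function of $x_1,\dots,x_t$ and of a random seed that is independent of the disturbances and the parameter. Fix $\theta_0$, $b>0$ and $T\ge d$, and put*

$$r=\frac{d^{3/2}}{\lambda bT},\qquad \mathcal N=\{\theta:\|\theta-\theta_0\|_F\le\sqrt2\,r\}.$$

*Suppose $\frac1T\sum_{t<T}\mathbb E_\theta|z_t|^2\le b^2$ for all $\theta\in\mathcal N$. Then for every estimator $\hat\theta$ there is $\theta\in\mathcal N$ with*

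$$\mathbb P_\theta(\|\hat\theta-\theta\|_F>e^{-7}r)\ge1/2.$$

The leading term of Corollary 1 is $D^{3/2}/(\lambda bT)$. The two finite-sample bounds therefore match whenever $D\le Cd$, as in Examples 1 and 2.

A change of coordinates achieves this for every body and every stable closed loop. By Petty's theorem [18], every convex body has an invertible linear image $P\mathbb W$ whose normalized surface area measure $\nu$ is isotropic. For every $\ell_p$ ball, one can take $P=I$.

**Corollary 2.** *Suppose Assumption 2′ holds, $w$ is uniform on $\mathbb W$, and $e_t$ is log-concave. Let $\lambda$ be the surface-to-volume ratio of $P\mathbb W$, and put*

$$\|\gamma\|_*=\|P\gamma\Sigma^{1/2}\|_F,\qquad \rho_T=\frac{n_x^{3/2}n_z}{\lambda T},\qquad K_\eta=1+\frac{\log(1/\eta)}{\sqrt d}.$$

*The following hold for all sufficiently large $T$.*

*(a) With probability at least $1-2\eta$, the $\|\cdot\|_*$-diameter of $\Theta_T$ is at most $CK_\eta\rho_T$.*

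*(b) For every estimator, there is $\theta$ with $\|\theta-\theta^*\|_*\le\rho_T$ and $\mathbb P_\theta(\|\hat\theta-\theta\|_*>c\rho_T)\ge1/2$.*

*(c) On the event in (a), the Frobenius diameter is at most $CK_\eta\sqrt{\|\operatorname{Cov}w\|\,\|\Sigma^{-1}\|}\;n_xn_z/T$.*

Thus even the worst point of $\Theta_T$ is locally minimax in $\|\cdot\|_*$. The constant does not depend on the body, the system or the dimensions.

### D. Discussion: Comparison Under the Original Hypotheses

Theorem 1 depends polynomially on $b_z/\sigma_z$, while the sample size from (2) depends on it logarithmically. For badly conditioned regressors, the following refinement of the covering argument of [1], [3] can therefore be preferable.

**Proposition 2.** *Suppose Assumption 2 and (5) hold, and let $a=\sigma_z\sqrt{p_z/2}$. Then*

$$\mathbb P(\operatorname{diam}\Theta_T>\delta)\le\Big(1+\frac{4b_z}{a\xi}\Big)^{d}\Big[1-\frac{p_z}2q_w\Big(\frac{a\xi\delta}4\Big)\Big]^{\lfloor T/2\rfloor}.$$

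In (2), $a_1=\sigma_zp_z/4\le a$ and $a_4=4b_z/(a_1\xi)\ge1+4b_z/(a\xi)$. So the prefactor and the slice thickness are no worse, and the first term disappears. The effective sample size has order $p_zT$ in place of $T/m$, and (2) is informative only when $m\gtrsim n_z/p_z^2$.

## IV. Proof of Theorem 1

We extract from each disturbance at most one nearly active supporting half-space, whose normal has law $\nu$. We then bound the fraction of directions in which a feasible error exceeds a given level. Summing over dyadic levels bounds the Frobenius norm.

**Lemma 2.** *Fix $\epsilon>0$ and $q=Q(\epsilon)$. There is a coupling of $w$ with a vector $v$ of law $q\nu+(1-q)\delta_0$ such that $s(w,v)\le\epsilon$ almost surely.*

*Proof.* We use Strassen's theorem [19, Thm. 11]. Let $\mu_1,\mu_2$ be probability measures on compact metric spaces, and let $\mathcal R$ be a closed relation. A coupling concentrated on $\mathcal R$ exists if, for every closed $\mathcal V$,

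$$\mu_2(\mathcal V)\le\mu_1\{w:(w,v)\in\mathcal R\text{ for some }v\in\mathcal V\}.$$

Take $\mathcal R=\{s(w,v)\le\epsilon\}\subseteq\mathbb W\times(\mathbb S\cup\{0\})$. If $0\in\mathcal V$, the right side is $1$, because $s(w,0)=0$. Otherwise the condition is Assumption 3. ∎

Enlarge the probability space by i.i.d. uniform variables $U_t$, independent of everything else. Let $\mathcal G_t=\mathcal F_t\vee\sigma\{U_0,\dots,U_{t-1}\}$. Define

$$H_\gamma(a)=\frac1T\sum_{t<T}\nu\{v:v^\top\gamma\bar z_t>a\}.$$

**Lemma 3.** *Fix $\epsilon,\chi>0$ and $\alpha\in(0,1)$, with $q=Q(\epsilon)>0$. With probability at least $1-e^{-\chi}$, every $\gamma\in\Gamma_T$ satisfies*

$$H_\gamma(2\epsilon)\le8\alpha+\frac4{qT}\Big(\frac{b^2\|\gamma\|_F^2}{\epsilon^2}\log\frac1\alpha+\chi\Big).$$

*Proof.* Realize the coupling of Lemma 2 by a measurable function $v_t$ of $(w_t,U_t)$. Then $v_t$ is $\mathcal G_{t+1}$-measurable and independent of $\mathcal G_t$. By (3), almost surely

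$$v_t^\top\gamma\bar z_t\le\epsilon\qquad\text{for all }\gamma\in\Gamma_T,\ t<T. \tag{8}$$

For a fixed matrix $g$, put

$$Y_t(g)=\alpha|v_t|-\mathbf 1\{v_t^\top g\bar z_t>2\epsilon\},\qquad \pi_t=\nu\{v:v^\top g\bar z_t>2\epsilon\}.$$

Since $e^\alpha-1\le2\alpha$ and $1-e^{-1}\ge1/2$,

$$\mathbb E[e^{Y_t(g)}\mid\mathcal G_t]=1-q+qe^\alpha\big(1-(1-e^{-1})\pi_t\big)\le e^{q(2\alpha-\pi_t/2)}.$$

Iterating this inequality shows that

$$M(g)=\exp\Big(\sum_{t<T}Y_t(g)+qT\big[\tfrac12H_g(2\epsilon)-2\alpha\big]\Big)$$

has expectation at most $1$.

Let $G$ be an independent standard Gaussian matrix, and let $\tau^2=\epsilon^2/(2b^2\log(1/\alpha))$. By Fubini's theorem and Markov's inequality, $\mathbb E_GM(\tau G)\le e^\chi$ with probability at least $1-e^{-\chi}$. On this event, a Gaussian shift and Jensen's inequality give, for all $\gamma$ at once,

$$\chi\ge\log\mathbb E_G\Big[M(\gamma+\tau G)\,e^{-\langle\gamma,G\rangle/\tau-\|\gamma\|_F^2/(2\tau^2)}\Big]\ge\mathbb E_G\log M(\gamma+\tau G)-\frac{\|\gamma\|_F^2}{2\tau^2}.$$

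Now take $\gamma\in\Gamma_T$. For unit $v$, the variable $\tau v^\top G\bar z_t$ is a centered Gaussian with variance at most $\tau^2b^2$. It exceeds $\epsilon$ with probability at most $\alpha$, so (8) gives $\mathbb E_GY_t(\gamma+\tau G)\ge0$. It is nonnegative with probability at least $1/2$, so $\mathbb E_GH_{\gamma+\tau G}(2\epsilon)\ge H_\gamma(2\epsilon)/2$. Therefore

$$qT\big[\tfrac14H_\gamma(2\epsilon)-2\alpha\big]\le\chi+\|\gamma\|_F^2/(2\tau^2),$$

which is the claim. ∎

*Proof of Theorem 1.* Put $\chi=(T-480DS_1)/(8S_2)$. We may assume $\chi>0$. Let $R=\delta/2$, and apply Lemma 3 for $j=0,\dots,J$ with

$$\epsilon_j=2^j\beta R/4,\qquad\alpha_j=2^{-3j-5},\qquad\chi_j=\chi+(J-j+1)\log2.$$

All these conclusions hold with probability at least $1-e^{-\chi}$. Suppose that they hold, that $\mathcal E(\beta,b)$ holds, and that some $\gamma\in\Gamma_T$ has norm $R$. It suffices to reach a contradiction.

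The function $H_\gamma$ is nonincreasing and at most $1$. It vanishes at $4\epsilon_J\ge bR$. Hence

$$16\epsilon_0^2=\beta^2R^2\le\int_0^\infty2aH_\gamma(a)\,da\le4\epsilon_0^2+12\sum_{j=0}^J\epsilon_j^2H_\gamma(2\epsilon_j).$$

Since $b^2R^2/\epsilon_j^2=16D\,4^{-j}$, this gives

$$1\le\sum_{j=0}^J4^jH_\gamma(2\epsilon_j)\le\sum_{j=0}^J2^{-j-2}+\frac4T\sum_{j=0}^J\frac{16D\log(1/\alpha_j)+4^j\chi_j}{q_j}.$$

We have $16\log(1/\alpha_j)\le56(j+1)$ and $4^j(J-j+1)\le4^J\le4D$. So the right side is strictly less than

$$\frac12+\frac4T(60DS_1+\chi S_2)=1,$$

a contradiction. ∎

## V. Conclusions and Future Directions

Curvature of the disturbance set does not slow SME down. Under two-sided excitation, its rate in $T$ is set by the exit probability. For uniform noise, its dependence on the dimensions is also optimal.

Three questions remain open here:

1) the exact rate for asymmetric laws under only one-sided excitation;
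2) matching bounds in the unweighted Frobenius norm when $P$ or $\Sigma$ is badly conditioned;
3) whether the factor $\log^2(2D)$ in the burn-in $T_0$ can be removed.

## Appendix

### A. Proof of Proposition 1

Translate so that $0$ is interior to $\mathbb W$. Fix $\mathcal V$, and let $\phi(\epsilon)=\mathbb P(s(w,v)\ge\epsilon\ \forall v\in\mathcal V)$. These constraints are jointly convex in $(w,\epsilon)$, and marginals of log-concave functions are log-concave [20]. So $\phi$ is log-concave, with $\phi(0)=1$. For $0<h<\epsilon$, it follows that

$$\phi(\epsilon)\le\phi(h)^{\epsilon/h}\le\exp\big(-\epsilon(1-\phi(h))/h\big).$$

Almost every $y\in\partial\mathbb W$ has a unique inner unit normal $v(y)$. Put $k(y)=-v(y)^\top y$, which is bounded away from zero. In the coordinates $w=ry$, the volume element is $r^{n_x-1}k(y)\,dr\,dy$, and $s(ry,v(y))=(1-r)k(y)$. For small $h$, therefore,

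$$1-\phi(h)\ge\int_{v(y)\in\mathcal V}\int_{1-h/k(y)}^1f(ry)\,r^{n_x-1}k(y)\,dr\,dy.$$

Fatou's lemma gives $\liminf_{h\downarrow0}(1-\phi(h))/h\ge\lambda\nu(\mathcal V)$. Hence, by concavity of $1-e^{-x}$,

$$1-\phi(\epsilon)\ge1-e^{-\lambda\epsilon\nu(\mathcal V)}\ge(1-e^{-\lambda\epsilon})\nu(\mathcal V).$$

For unit $e$, the integral $\int_{\partial\mathbb W}(v(y)^\top e)_+dy$ is the volume of the projection of $\mathbb W$ on $e^\perp$, which is positive. Positivity of $f$ and compactness of $\mathbb S$ then give $\zeta>0$. ∎

### B. Proof of Lemma 1

(a) We use the adapted matrix Chernoff bound [21]. If $n\times n$ matrices $0\preceq X_t\preceq RI$ have conditional means summing to at least $\mu I$, then

$$\mathbb P\Big(\lambda_{\min}\big(\textstyle\sum_t X_t\big)\le\mu/2\Big)\le ne^{-\mu/(8R)}.$$

Apply it to $z_tz_t^\top$ for $1\le t<T$, with $\mu=Tp_z\sigma_z^2/2$. Then $\frac1T\sum z_tz_t^\top\succeq\frac14p_z\sigma_z^2I$, except with probability at most $n_ze^{-T/(4\zeta D)}$. This implies $\mathcal E(\beta,b)$, because $\int(v^\top\gamma z)_+^2d\nu\ge\zeta|\gamma z|^2$. Finally, $\zeta\le1$, and $b_z^2\ge n_zp_z\sigma_z^2$ gives $D\ge n_z$.

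(b) Work with the whitened regressors. Let $z_t^\circ$ be the stationary solution driven by the same noise. It is centered and ergodic, and $z_t-z_t^\circ\to0$ almost surely.

For unit $\ell$, put $X=\ell^\top z_0^\circ$. Hölder's inequality gives $\mathbb EX_+=\frac12\mathbb E|X|\ge1/(2\sqrt\kappa)$. By the Cauchy–Schwarz and Markov inequalities, the event $|z_0^\circ|>4\sqrt{\kappa n_z}$ contributes at most $1/(4\sqrt\kappa)$ to $\mathbb EX_+$.

Apply the ergodic theorem to $(\ell^\top z_t^\circ)_+\mathbf 1\{|z_t^\circ|\le4\sqrt{\kappa n_z}\}$. Convergence is uniform over unit $\ell$, since these functions share a Lipschitz constant in $\ell$. With $b=5\sqrt{\kappa n_z}$, we obtain

$$\liminf_T\min_{|\ell|=1}\frac1T\sum_{t<T}(\ell^\top\bar z_t)_+\ge\frac1{4\sqrt\kappa}.$$

Jensen's inequality finishes the proof. ∎

### C. Proof of Corollary 1

From $1/Q(\epsilon)\le1+1/(\lambda\epsilon)$ and $2^J\le2\sqrt D$,

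$$S_1\le(J+1)^2+\frac{32}{\lambda\beta\delta},\qquad S_2\le6D+\frac{32\sqrt D}{\lambda\beta\delta}.$$

Take $\delta$ equal to the stated bound. Then $T\ge480DS_1+8S_2\log(1/\eta)$, so Term 2 is at most $\eta$. Lemma 1(a) handles Term 1.

A density at least $c_0/\operatorname{vol}\mathbb W$ satisfies Assumption 3 with $c_0$ times the uniform law's $Q$. This replaces $T$ by $c_0T$ in Term 2. ∎

### D. Proof of Theorem 2

The key step is that, in suitable coordinates, every law satisfies Assumption 3 with an isotropic $\nu$.

**Lemma 4.** *Suppose $\psi:=\psi(r)>0$. There is an invertible $P$ with $\|P^{-1}\|\le\sqrt2\,r$ such that $(Pw,P\mathbb W)$ satisfies Assumption 3 with an isotropic $\nu$ and $Q(\epsilon)=\frac\psi8\mathbf 1\{\epsilon\ge1\}$.*

*Proof. Step 1: finitely many normals.* Let $v_1,v_2,\dots$ be dense in $\mathbb S$. The sets

$$O_N=\big\{y:\ \mathbb P\big(\exists i\le N:\ |v_i^\top y|>s(w,v_i)+1/N\big)>\psi/2\big\}$$

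increase with $N$ and are open by Fatou's lemma. By (3), they cover the sphere $|y|=r$. By compactness, a single $O_N$ covers it.

For this $N$ and $M\succ0$, define the bounded random variable

$$X(M)=\max_{i\le N}\frac{v_i^\top Mv_i}{(s(w,v_i)+1/N)^2}.$$

Taking $y$ along a top eigenvector of $M$ gives

$$\mathbb P\big(X(M)\ge\|M\|/r^2\big)\ge\psi/2. \tag{9}$$

*Step 2: a potential.* Let $\varphi(a)=\log a-1+1/a$ for $a\ge1$, and $\varphi(a)=0$ for $a\le1$. This function is nonnegative, nondecreasing and $C^1$, with $a\varphi'(a)=(1-1/a)_+$. Put $q=\psi/8$ and

$$F(M)=\frac q{n_x}\log\det M-\mathbb E\varphi(X(M)).$$

By (9), $F(M)\le q\log\|M\|-\frac\psi2(\log(\|M\|/r^2)-1)$, which tends to $-\infty$ as $\|M\|\to\infty$. Also $F(M)\to-\infty$ as $\det M\to0$. So $F$ has a maximizer $M\succ0$.

Let $\hat v_i=M^{1/2}v_i/|M^{1/2}v_i|$ and $\omega=(1-1/X(M))_+$. Let $\mathcal I$ be the random set of indices attaining $X(M)$. For nonempty $S\subseteq\{1,\dots,N\}$, put $m_S=\mathbb E[\omega\mathbf 1\{\mathcal I=S\}]$.

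For symmetric $Z$, the right derivative of $F(M^{1/2}(I+hZ)M^{1/2})$ at $h=0$ is nonpositive. By dominated convergence, this says

$$\frac q{n_x}\operatorname{tr}Z\le\sum_Sm_S\max_{i\in S}\hat v_i^\top Z\hat v_i.$$

The right side is the support function of the polytope $\sum_Sm_S\operatorname{conv}\{\hat v_i\hat v_i^\top:i\in S\}$. This polytope therefore contains $qI/n_x$. So there are probability measures $\nu_S$ on $\{\hat v_i:i\in S\}$ with

$$\sum_Sm_S\int vv^\top d\nu_S=\frac q{n_x}I.$$

Taking traces gives $\mathbb E\omega=q$. Thus $\nu=q^{-1}\sum_Sm_S\nu_S$ is an isotropic probability measure.

*Step 3: the coordinates.* If $\|M\|\ge2r^2$, then (9) gives $\mathbb E\omega\ge\psi/4>q$, which is impossible. So $P=M^{-1/2}$ satisfies $\|P^{-1}\|\le\sqrt2\,r$.

The slack of $Pw$ in $P\mathbb W$ in direction $\hat v_i$ is $s(w,v_i)/|M^{1/2}v_i|$. It is below $1$ whenever $\omega>0$ and $i\in\mathcal I$. For closed $\mathcal V$, since $\omega\le1$,

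$$q\nu(\mathcal V)\le\mathbb P(\omega>0\text{ and }\hat v_i\in\mathcal V\text{ for some }i\in\mathcal I).$$

This gives Assumption 3. ∎

For part (a), apply Theorem 1 to (4) with this $P$, $L=I$, $\beta=\sigma/\sqrt{n_x}$ and $\delta=8/\beta$. Every $q_j$ equals $\psi/8$, so $S_1\le8(J+1)^2/\psi$ and $S_2\le48D/\psi$. Hence Term 2 is at most $\eta$, and (6) bounds Term 1. Outside the failure event,

$$\operatorname{diam}\Theta_T\le\|P^{-1}\|\,\delta\le12\sqrt{n_x}\,r/\sigma.$$

In the symmetric case, the reflection of $\nu$ also satisfies Assumption 3, and so does the average of the two measures. This average has $\zeta=1/(2n_x)$, so Lemma 1(a) bounds Term 1 by $\eta$.

For part (b), let $y$ attain $\psi(r)$. With probability $(1-\psi(r))^T$, we have $w_t\pm y\in\mathbb W$ for all $t<T$. By convexity, $\pm y\ell^\top/b\in\Gamma_T$ for any unit $\ell$. These two matrices are $2r/b$ apart. ∎

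### E. Proof of Theorem 3

Write $\Delta(x)=\operatorname{dist}(x,\mathbb W)$, a convex 1-Lipschitz function.

*Step 1: two geometric estimates.* By the Brunn–Minkowski inequality, $\log\operatorname{vol}(\mathbb W+h\mathbb B)$ is concave in $h\ge0$. Its derivative at zero is $\lambda$. For $a>\lambda$, therefore,

$$\int e^{-a\Delta(x)}dx=\int_0^\infty ae^{-ah}\operatorname{vol}(\mathbb W+h\mathbb B)\,dh\le\frac a{a-\lambda}\operatorname{vol}\mathbb W. \tag{10}$$

Let $g$ be an independent standard Gaussian vector, and let $\phi$ be a mollification of $\Delta$. Since $|\nabla\phi|\le1$, the heat equation and the divergence theorem on $\mathbb W$ give

$$\frac{d}{dh}\mathbb E\phi(w+\sqrt h\,g)=\frac12\mathbb E\operatorname{div}\nabla\phi(w+\sqrt h\,g)\le\frac\lambda2.$$

Integrating and removing the mollification yields, for $\rho\ge0$,

$$\mathbb E\Delta(w+\rho g)\le\lambda\rho^2/2. \tag{11}$$

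*Step 2: information in one observation.* Put $\tau=r/\sqrt d=d/(\lambda bT)$. Draw $\theta$ from $N(\theta_0,\tau^2I_d)$ conditioned on $\mathcal N$. By Markov's inequality, $\mathcal N$ has Gaussian mass at least $1/2$.

Condition on the seed and on $x_1,\dots,x_t$. The posterior is the same Gaussian conditioned on the convex set $\mathcal N\cap\Theta_t$. Let $\bar\theta$ be its mean.

Hargé's inequality [17] states the following. If $\theta$ has a log-concave density with respect to $N(\theta_0,\tau^2I_d)$, then $\mathbb E\Phi(\theta-\mathbb E\theta)\le\mathbb E\Phi(\tau G)$ for every convex $\Phi$, where $G$ is standard Gaussian. With $\rho=\tau|z_t|$, this and (11) give

$$\mathbb E\Delta(x_{t+1}-\bar\theta z_t)\le\mathbb E\Delta(w+\rho g)\le\lambda\rho^2/2.$$

Mutual information is at most the average relative entropy to any fixed reference density. Choose the density proportional to $e^{-a\Delta(x-\bar\theta z_t)}$, with $a=\lambda+1/\rho$. By (10), the conditional information between $\theta$ and $x_{t+1}$ is at most

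$$\log(1+\lambda\rho)+\frac{a\lambda\rho^2}2\le\frac32\lambda\rho+\frac12\lambda^2\rho^2.$$

If $\rho=0$, the information is zero. By the chain rule and the moment hypothesis, the total information in the data is

$$\mathrm I\le\tfrac32\lambda\tau bT+\tfrac12\lambda^2\tau^2b^2T=\tfrac32d+\frac{d^2}{2T}\le2d.$$

*Step 3: Fano's argument.* The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$. So every ball of radius $e^{-7}r$ has prior mass at most $\pi_0=2e^{-13d/2}$.

Let $p$ be the probability that $\|\hat\theta-\theta\|_F\le e^{-7}r$ under the joint law. Under the product of the marginals, this event has probability at most $\pi_0$. The data processing inequality gives $\mathrm I\ge p\log(1/\pi_0)-\log2$. Hence

$$p\le\frac{2d+\log2}{6.5d-\log2}<\frac12.$$

Some $\theta\in\mathcal N$ has success probability at most this average. ∎

### F. Proof of Corollary 2

Use (4) with $L=\Sigma^{-1/2}$.

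(a) The stationary regressor is a limit of linear images of independent log-concave vectors, so it is log-concave. Centered log-concave variables satisfy $\mathbb EX^4\le C(\mathbb EX^2)^2$ [22], so $\kappa\le C$. By Lemma 1(b) and (6), we can take $\beta=c/\sqrt{n_x}$ and $b=C\sqrt{n_z}$, and Term 1 tends to zero. Then $D\le Cd$, and Corollary 1 gives the claim.

(b) The closed loop is uniformly exponentially stable near $\theta^*$, and its stationary covariance is continuous in $\theta$. So, for all large $T$,

$$\frac1T\sum_{t<T}\mathbb E_\theta|\Sigma^{-1/2}z_t|^2\le2n_z$$

throughout a fixed neighborhood of $\theta^*$. Apply Theorem 3 with $b^2=2n_z$, for which $\sqrt2\,r=\rho_T$.

(c) For unit $y$, let $\Pi=\operatorname{vol}(\mathbb W+[0,y])/\operatorname{vol}\mathbb W-1$. This ratio is unchanged when $P$ is applied to both $\mathbb W$ and $y$. Cauchy's projection formula and isotropy give

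$$\Pi=\frac\lambda2\int|v^\top Py|\,d\nu\le\frac{\lambda|Py|}{2\sqrt{n_x}}.$$

Sections of $\mathbb W$ orthogonal to $y$ are no larger than its projection along $y$. So the density of $y^\top w$ is at most $\Pi$, and its variance is at least $1/(12\Pi^2)$. It follows that $\|P^{-1}\|\le\lambda\sqrt{3\|\operatorname{Cov}w\|/n_x}$. Now use $\|\gamma\|_F\le\|P^{-1}\|\,\|\Sigma^{-1/2}\|\,\|\gamma\|_*$. ∎

### G. Proof of Proposition 2

Let $R=\delta/2$. The sphere $\|\gamma\|_F=R$ has a net of mesh $a\xi R/(2b_z)$ with at most $(1+4b_z/(a\xi))^d$ points.

Fix a net point $g$, with singular values $\mu_i$ and right singular vectors $\ell_i$. For $t\ge1$, the variable

$$R^{-2}\sum_i\mu_i^2\,\mathbf 1\{|\ell_i^\top z_t|\ge\sigma_z\}$$

lies in $[0,1]$ and has mean at least $p_z$ given $\mathcal F_{t-1}$. It is therefore at least $p_z/2$ with conditional probability at least $p_z/2$. In that case $|gz_t|\ge aR$.

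Choose $v_t\in V$ measurably to maximize $v^\top gz_t$, and let

$$B_t=\{|gz_t|\ge aR,\ \ s(w_t,v_t)<a\xi R/2\}\in\mathcal F_{t+1}.$$

Then $\mathbb P(B_t\mid\mathcal F_{t-1})\ge\frac{p_z}2q_w(a\xi\delta/4)$. On $B_t$, every $\gamma$ within the mesh distance of $g$ has $v_t^\top\gamma z_t\ge a\xi R/2$, so it is infeasible by (3). Condition successively over the $\lfloor T/2\rfloor$ odd times $t<T$, and take a union bound over the net. ∎
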